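\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ex}{\mathcal{E}}
\allowdisplaybreaks

\title{A second-order recursive algorithm for selling at the ultimate maximum in regime-switching models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the optimal sale, relative to its ultimate maximum, of a geometric Brownian motion modulated by an observable finite-state Markov chain. The backward induction of Liu and Privault chooses between selling and waiting at each of $n$ dates. We also allow orders that sell when the drawdown leaves an interval. On an explicit grid, refined near the starting date and near maturity, the new recursion computes the value at the starting date with error $O(n^{-2})$. This holds for any number of regimes and drifts of any signs, with no assumption on the stopping boundaries. For constant coefficients with $0<\mu<\sigma^2$ and a starting point in the continuation set, the error on any grid is at least $c/n$ for the original induction and at least $c/n^2$ for the new one. All estimates concern the time discretization, the one-step integrals and minimizations being exact.
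\end{abstract}

\section{Introduction}

Optimal prediction of the maximum of a Brownian path originates with Graversen, Peskir and Shiryaev \cite{GPS}. Its version for a stock price $Y$,
\begin{equation}\label{pb}
\inf_{\tau\le T}\E\Big[\max_{0\le s\le T}Y_s\big/Y_\tau\Big],
\end{equation}
was settled by du Toit and Peskir \cite{DP} for constant coefficients. Liu and Privault \cite{LP1,LP2} considered the model
\[
dY_s=\mu(\beta_s)Y_s\,ds+\sigma(\beta_s)Y_s\,dB_s ,
\]
where $\beta$ is an observable Markov chain on $\M=\{1,\dots,m\}$ with generator $Q=[q_{i,j}]$, independent of the Brownian motion $B$, and $\mu(j)\in\mathbb R$, $\sigma(j)>0$. We work in this model throughout, with the augmented natural filtration.

Let us recall the Markovian form of \eqref{pb}. Under $\P_{s,a,j}$, $a\ge1$, the model starts at time $s$ from $Y_s=1$ and $\beta_s=j$. The drawdown ratio is $X_r:=(a\vee\hat Y_{s,r})/Y_r$, where $\hat Y_{s,r}:=\max_{[s,r]}Y$. Set
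\begin{equation}\label{defV}
G(s,a,j):=\E_{s,a,j}[a\vee\hat Y_{s,T}],\qquad
V(s,a,j):=\inf_{s\le\tau\le T}\E_{s,a,j}\Big[\frac{a\vee\hat Y_{s,T}}{Y_\tau}\Big].
\end{equation}
The last expectation equals $\E_{s,a,j}[G(\tau,X_\tau,\beta_\tau)]$, and we call it the cost of $\tau$. The functions $G$ and $V$ are continuous, and the entrance time $\tau_D$ of $(r,X_r,\beta_r)$ into the closed set $D:=\{V=G\}$ is optimal. Moreover,
\begin{equation}\label{mart}
V(r,X_r,\beta_r)\ \text{is a submartingale, and a martingale up to }\tau_D .
\end{equation}
See \cite[Lemma~2.2 and Proposition~3.1]{LP1} and \cite[Section~2]{PS}.

The main theorem of \cite{LP2} restricts $\tau$ to a uniform grid with $n$ steps. It shows that the resulting values $V_n$ obey a backward induction and converge to $V$, and it gives no rate. The usual error for a restriction of this kind is of order $1/n$. Bally and Pag\`es \cite{BP} prove this upper bound for diffusions with semiconvex rewards. Dupuis and Wang \cite{DW} find the exact first-order term for perpetual one-dimensional problems, and Howison \cite{Ho} derives it formally for the American put.

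Higher accuracy has been sought in two ways for American options. Broadie and Detemple \cite{BD} and Ingersoll \cite{In} optimize over barrier rules, and Ju \cite{Ju} uses piecewise exponential boundaries. For finite differences, second order in time is observed numerically with nonuniform steps \cite{FV,RW} and with backward differentiation formulas \cite{BoD}; the error analysis in \cite{BoD} makes assumptions on the singular set of the solution. We know of no published proof of second order that covers \eqref{pb}. The difficulty is that $V$ is not twice differentiable across the stopping boundaries, which interact and need not be monotone when the drifts have mixed signs \cite{LP2}.

In this paper we construct an $n$-step backward induction whose error at a given starting point $(t,a,j)$ is at most $Ca/n^2$. It uses a graded grid on $[t,T]$, and $C$ depends only on $T$, $Q$, $\mu$ and $\sigma$. We also show that the optimal rule can be replaced, at the same order, by one whose stopping set is constant between grid dates. For constant coefficients with $0<\mu<\sigma^2$ and a starting point outside $D$, we prove that the order two is exact and that no grid brings the induction of \cite{LP2} beyond order one. A change in the recursion is therefore necessary.

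The main step, Lemma~\ref{loss}, bounds the loss caused by freezing the stopping set by a second difference of $V$ in time. Semiconcavity then controls this difference on average, so that the shape and regularity of $D$ play no role. The loss of a nearly optimal rule is known to be superlinear in its error in discrete time, under a margin condition \cite{Be}; no such condition is needed here. We borrow the use of barrier rules from \cite{BD,In}, graded grids from \cite{FV,RW}, and conditioning on the first switch from \cite{YZZ,LP2}. Rescaling to a fixed horizon and reading semiconcavity off an infimum of smooth functions are classical devices, see \cite{JLL,Kr}.

\section{Main results}

Fix a starting date $t\in[0,T)$ and $n\ge1$, and let
\begin{equation}\label{grid}
t_k:=t+(T-t)\frac{k^5}{k^5+(n-k)^5},\quad k=0,\dots,n,\qquad t_{n+1}:=T,\qquad h_k:=t_{k+1}-t_k .
\end{equation}
The intervals $[t_k,t_{k+1})$, $k<n$, are called periods. Given values $f(t_k)$, define the linear extrapolation
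\[
\Ex f(r):=f(t_{k+1})+\frac{t_{k+1}-r}{h_{k+1}}\big(f(t_{k+1})-f(t_{k+2})\big),\qquad r\in[t_k,t_{k+1}),\quad k\le n-2,
\]
and $\Ex f(r):=f(T)$ on $[t_{n-1},T]$. Put $q_j:=-q_{j,j}$ and $\nu(j):=\mu(j)-\sigma^2(j)/2$. We write $\E^j_a$ for expectation in the model with constant coefficients $\mu(j),\sigma(j)$, started at time $0$ from $Y_0=1$, $X_0=a$. For an interval $I=(l,l')$, $0\le l\le l'\le\infty$, let $\eta_I:=\inf\{r\ge0:X_r\notin I\}$.

\begin{theorem}\label{main}
There is a constant $C=C(T,Q,\mu,\sigma)$ such that the following holds for all $t\in[0,T)$, $a\ge1$, $j\in\M$ and $n\ge1$, on the grid \eqref{grid}.

\noindent$(i)$ Given closed sets $S_0,\dots,S_{n-1}\subset[1,\infty)\times\M$, consider the stopping time
\begin{equation}\label{rho}
\rho:=T\wedge\inf\{r: r\in[t_k,t_{k+1})\text{ and }(X_r,\beta_r)\in S_k\text{ for some }k\}.
\end{equation}
The infimum $U_n(t,a,j)$ of the costs of these stopping times satisfies
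\[
0\le U_n(t,a,j)-V(t,a,j)\le \frac{Ca}{n^2}.
\]
$(ii)$ Define $W_n(T,a,j):=a$ and, for $k=n-1,\dots,0$,
\begin{align}
W_n(t_k,a,j):=\inf_I\E^j_a\Big[&e^{-q_j\eta_I}G(t_k+\eta_I,X_{\eta_I},j)\one_{\{\eta_I<h_k\}}
+e^{-q_jh_k}W_n(t_{k+1},X_{h_k},j)\one_{\{\eta_I\ge h_k\}}\nonumber\\
&+\sum_{i\ne j}q_{j,i}\int_0^{\eta_I\wedge h_k}e^{-q_jr}\,\Ex W_n(t_k+r,X_r,i)\,dr\Big].\label{rec}
\end{align}
Then
\[
|W_n(t,a,j)-V(t,a,j)|\le\frac{Ca}{n^2}.
\]
\end{theorem}

The choices $I=\emptyset$ and $I=(0,\infty)$ mean selling now and waiting for one period, which are the two decisions of \cite{LP2}. The choice $I=(0,l')$ is a trailing stop, which sells when the price falls to $1/l'$ times its running maximum. Whenever the sections of $D$ in $a$ are upper half-lines or empty, the proof shows that trailing stops suffice.

The induction is explicit, since step $k$ uses only the values at $t_{k+1}$ and $t_{k+2}$. Its expectations involve only a Brownian motion with constant drift, reflected at $0$ and killed at fixed levels. A step costs more than in \cite{LP2}, because it includes a minimization over two real parameters. We do not analyze the discretization of space or report numerical experiments.

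As in \cite{LP2}, the function $G$ can itself be computed recursively. The next theorem shows that this can be done without losing the order.

\begin{theorem}\label{thG}
On the grid \eqref{grid}, define $G_n(T,a,j):=a$ and
\begin{equation}\label{recG}
G_n(t_k,a,j):=\E^j_a\Big[e^{-q_jh_k}Y_{h_k}G_n(t_{k+1},X_{h_k},j)+\sum_{i\ne j}q_{j,i}\int_0^{h_k}e^{-q_jr}Y_r\,\Ex G_n(t_k+r,X_r,i)\,dr\Big],
\end{equation}
and interpolate $G_n$ linearly between grid dates. Let $\widetilde W_n$ be given by \eqref{rec} with $G_n$ in place of $G$. Then, for all $t\in[0,T)$, $a\ge1$, $j\in\M$ and $n\ge1$,
\[
\sup_{s\in[t,T]}|G_n(s,a,j)-G(s,a,j)|+|\widetilde W_n(t,a,j)-V(t,a,j)|\le\frac{Ca}{n^2},
\]
with $C=C(T,Q,\mu,\sigma)$.
\end{theorem}

For any partition $t=t_0<\dots<t_n=T$, let $\mathcal O_k$ be the following class of stopping times. At each date $t_p$, $k\le p<n$, the seller chooses an open interval $I_p$ with $\mathcal F_{t_p}$-measurable endpoints. The sale occurs at the first time $r$ such that $r\in[t_p,t_{p+1})$ and $X_r\notin I_p$ for some $p$, or at $T$ if there is no such time.

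\begin{theorem}\label{lower}
Let $m=1$, $0<\mu<\sigma^2$, $t<T$ and $V(t,a)<G(t,a)$, which holds for $a=1$. There is $c=c(t,a,T,\mu,\sigma)>0$ such that, for every $n\ge1$ and every partition of $[t,T]$ into $n$ periods:

\noindent$(i)$ every stopping time with values in $\{t_0,\dots,t_n\}$ costs at least $V(t,a)+c/n$;

\noindent$(ii)$ every stopping time in $\mathcal O_0$ costs at least $V(t,a)+c/n^2$.

\noindent In particular, $U_n(t,a)\ge W_n(t,a)\ge V(t,a)+c/n^2$.
\end{theorem}

Part $(i)$ applies to the values $V_n$ of \cite{LP2}. It agrees with the order found in \cite{DW} for perpetual problems, and is included for comparison. Part $(ii)$ shows that the exponent in Theorem~\ref{main} cannot be increased. The three theorems are proved in Sections~\ref{s3}, \ref{s4} and \ref{s5}.

\section{Proof of Theorem~\ref{main}}\label{s3}

In this section and the next, $C$ and $c$ are positive constants that depend only on $T,Q,\mu,\sigma$. We use the space variables $x=\log a$ and $Z=\log X$ without renaming functions, and we set $F:=G-V\ge0$. Let $\zeta$ be the first jump time of $\beta$ after the starting date. Note that $\E_{s,x,j}[\sup_{r\le T}e^{Z_r}]\le Ce^x$.

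Before $\zeta$, the process $Z$ is a reflected Brownian motion with drift $-\nu=-\nu(j)$ and volatility $\sigma=\sigma(j)$. After time $r$, its distribution function is \cite{Ha}
\[
y\mapsto\mathcal N\Big(\frac{y-x+\nu r}{\sigma\sqrt r}\Big)-e^{-2\nu y/\sigma^2}\mathcal N\Big(\frac{-y-x+\nu r}{\sigma\sqrt r}\Big),
\]
where $\mathcal N$ is the standard normal distribution function. For $r\le T$, its density is therefore at most $C$ times the kernel of
\[
\Gamma_rf(x):=r^{-1/2}\int_0^\infty e^{-c_0(y-x)^2/r}f(y)\,dy,
\]
for some $c_0>0$. In particular, for $R\ge0$,
\begin{equation}\label{jump}
\E_{s,x,j}\big[R(\zeta,Z_\zeta)\one_{\{\zeta\le T\}}\big]\le C\int_s^T\Gamma_{r-s}R(r,\cdot)(x)\,dr .
\end{equation}

The only regularity we need is contained in the following lemma, whose proof closes the section.

\begin{lemma}\label{reg}
We have $0\le V\le G\le Ce^x$ and, for $f=V$ and $f=G$,
\begin{equation}\label{hold}
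|f(s,x,j)-f(s',x',j)|\le Ce^x\big|\sqrt{T-s}-\sqrt{T-s'}\big|+C|e^x-e^{x'}|.
\end{equation}
The derivative $\partial_sG$ is locally Lipschitz in $s<T$, with $|\partial_s^2G|\le Ce^x(T-s)^{-3/2}$. For some $K=K(T,Q,\mu,\sigma)$, the function
\[
\Phi(s,x,j):=-V(s,x,j)-Ke^x\sqrt{T-s}
\]
is convex in $s\in[0,T]$.
\end{lemma}

We write $\Phi''_{x,j}$ for the nonnegative measure $\partial_s^2\Phi(\cdot,x,j)$.

\medskip\noindent
$(i)$ \emph{A majorant for the local errors.}
Let $\ell:=T-t$. The function $\chi(z):=z^5/(z^5+(1-z)^5)$ has derivative comparable to $(z\wedge(1-z))^4$, and $\chi\wedge(1-\chi)$ is comparable to $(z\wedge(1-z))^5$. Hence the lengths of consecutive periods are comparable. For an absolute constant $K_1\ge1$, we also have
\begin{equation}\label{step}
t_{k+2}-t_k\le K_1\Big(\frac{\ell^{1/5}\big((r-t)\wedge(T-r)\big)^{4/5}}{n}+\frac{\ell}{n^5}\Big),\qquad r\in[t_k,t_{k+1}].
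\end{equation}
Partition $(t,T)$ into the blocks $J=[s_J,s_J+d)$, where $d=2^{-p}\ell$, $p\ge2$, and $s_J=t+d$ or $s_J=T-2d$. Put
\[
J^*:=[s_J-d/2,\,s_J+3d/2],\qquad \theta_J:=8K_1\ell^{1/5}d^{4/5}/n,\qquad \varepsilon_J:=\theta_J^2d^{-3/2}.
\]
Then $J^*\subset[t+d/2,T-d/2]$. Since $\varepsilon_J=64K_1^2\ell^{2/5}d^{1/10}n^{-2}$, we have
\begin{equation}\label{sum}
\sum_J\varepsilon_J\le C/n^2 .
\end{equation}
Call $J$ regular if $\theta_J\le d/8$, that is, if $d\ge(64K_1)^5\ell/n^5$. By \eqref{step},
\begin{align}
t_{k+2}-t_k&\le\theta_J/2&&\text{if $J$ is regular and $[t_k,t_{k+1}]$ meets $J^*$,}\label{stepreg}\\
t_{k+2}-t_k&\le C/n^5&&\text{if some point of $[t_k,t_{k+1}]$ lies in no regular block.}\label{stepirr}
\end{align}
Define
\[
w_J(s,x):=\theta_J\sum_{j\in\M}\Phi''_{x,j}\big(J^*\cap[s-2\theta_J,s+2\theta_J]\big),\qquad
w(s,x):=\frac{e^x}{n^2}+\sum_{J\text{ regular}}w_J(s,x).
\]
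By \eqref{hold}, $\Phi$ is Lipschitz in $s\in[0,T-d/4]$ with constant $Ce^xd^{-1/2}$, so $\Phi''_{x,j}(J^*)\le Ce^xd^{-1/2}$. Fubini's theorem gives
\begin{equation}\label{wJ}
\int_{\mathbb R}w_J(s,x)\,ds\le Ce^xd\,\varepsilon_J .
\end{equation}
For regular $J$, the function $w_J$ vanishes when $s<t+d/4$. With \eqref{sum}, this yields
\begin{equation}\label{w}
w(t,x)=\frac{e^x}{n^2},\qquad\int_t^T\frac{w(s,x)}{\sqrt{s-t}}\,ds\le\frac{Ce^x}{n^2}.
\end{equation}

\medskip\noindent
$(ii)$ \emph{The local errors.}
From now on, $\rho$ is the time \eqref{rho}, counted from the current starting date, for the closed sets
\[
S_k:=\{(x,i):(r,x,i)\in D\text{ for some }r\in[t_k,t_{k+1}]\}.
\]
Then $\rho\le\tau_D$. If $\rho\in[t_k,t_{k+1})$, right-continuity gives $(Z_\rho,\beta_\rho)\in S_k$, so
\begin{equation}\label{zero}
F(r',Z_\rho,\beta_\rho)=0\quad\text{for some }r'\in[t_k,t_{k+1}].
\end{equation}
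The loss incurred before the first switch is
\[
A(s,x,j):=\E_{s,x,j}\big[F(\rho,Z_\rho,j)\one_{\{\rho<\zeta\}}\big].
\]

\begin{lemma}\label{loss}
If $s$ and $s'$ belong to the same period, then $A(s',x,j)\le Cw(s,x)$.
\end{lemma}

\begin{proof}
The event that $\rho$ lies in no regular block contributes at most $Ce^xn^{-5/2}$ to $A$. This follows from \eqref{zero}, \eqref{stepirr}, \eqref{hold} and $F(T,\cdot)=0$.

Fix a regular block $J$, and let $A_J$ be the contribution of $\{\rho\in J\}$. By \eqref{sum}, it suffices to prove
\begin{equation}\label{AJ}
A_J(s',x,j)\le w_J(s,x)+Ce^x\varepsilon_J .
\end{equation}
This is trivial if $s'\ge s_J+d$. Write $\theta=\theta_J$ and $\Delta f(r):=f(r+\theta)+f(r-\theta)-2f(r)$. By Lemma~\ref{reg}, on $J^*$ both $F$ and $-V$ differ from $\Phi$ by functions whose second time derivatives are bounded by $Ce^xd^{-3/2}$. Hence
\begin{equation}\label{diff}
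\Delta\Phi\ge0,\qquad|\Delta F-\Delta\Phi|+|\Delta V+\Delta\Phi|\le Ce^x\varepsilon_J\qquad\text{on }[s_J-d/4,s_J+d].
\end{equation}

We first prove a pointwise bound. Fix $(y,i)$ and $r\in J$, and suppose that $F(\cdot,y,i)$ vanishes at $r'=r+\alpha\theta$ with $0\le\alpha\le1/2$. We have $r=\frac{\alpha}{1+\alpha}(r-\theta)+\frac1{1+\alpha}r'$, so the convexity of $\Phi$ gives
\[
F(r,y,i)\le\tfrac13F(r-\theta,y,i)+Ce^y\varepsilon_J .
\]
Multiply by $3$ and use $F(r+\theta,y,i)\ge0$ to get $F(r,y,i)\le\Delta F(r,y,i)+Ce^y\varepsilon_J$. The case $-1/2\le\alpha\le0$ is symmetric. By \eqref{zero}, \eqref{stepreg} and \eqref{diff}, it follows that
\begin{equation}\label{point}
F(\rho,Z_\rho,\beta_\rho)\le\Delta\Phi(\rho,Z_\rho,\beta_\rho)+Ce^{Z_\rho}\varepsilon_J\qquad\text{on }\{\rho\in J\}.
\end{equation}

Suppose that $s'\in[s_J-d/4,s_J+d)$, and let $\bar\rho:=\rho\wedge(s_J+d)$. The process $(Z,\beta)$ is time-homogeneous, so \eqref{mart} shows that $V(r\pm\theta,Z_r,\beta_r)$ are submartingales on $[s',s_J+d]$. The unshifted process $V(r,Z_r,\beta_r)$ is a martingale up to $\bar\rho\le\tau_D$. Therefore
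\[
\E_{s',x,j}[-\Delta V(\bar\rho,Z_{\bar\rho},\beta_{\bar\rho})]\le-\Delta V(s',x,j).
\]
Combining this with \eqref{diff} and \eqref{point}, we obtain
\[
A_J(s',x,j)\le\E_{s',x,j}[\Delta\Phi(\bar\rho,Z_{\bar\rho},\beta_{\bar\rho})]+Ce^x\varepsilon_J\le\Delta\Phi(s',x,j)+Ce^x\varepsilon_J .
\]
Since $|s-s'|\le\theta/2$, we have $\Delta\Phi(s',x,j)\le\theta\,\Phi''_{x,j}([s'-\theta,s'+\theta])\le w_J(s,x)$. This proves \eqref{AJ} in this case.

Suppose now that $s'<s_J-d/4$. For $r\in[s_J-d/8,s_J]$, the time $r-s'$ lies between $(s_J-s')/2$ and $s_J-s'$. The Markov property at $r$ and the previous case give
\[
A_J(s',x,j)\le C\,\Gamma_{s_J-s'}A_J(r,\cdot,j)(x),\qquad A_J(r,y,j)\le w_J(r,y)+Ce^y\varepsilon_J .
\]
Averaging over $r$ and using \eqref{wJ}, we get $A_J(s',x,j)\le Ce^x\varepsilon_J$.
\end{proof}

\begin{lemma}\label{extra}
For $r\in[t,T)$ we have $|\Ex V-V|(r,x,j)\le Cw(r,x)$ and $|\Ex G-G|(r,x,j)\le Ce^x/n^2$. The second bound also holds for the linear interpolation of $G$ between grid dates.
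\end{lemma}

\begin{proof}
Let $r\in[t_k,t_{k+1})$. If $r$ lies in no regular block, all three errors are at most $Ce^xn^{-5/2}$, by \eqref{stepirr} and \eqref{hold}.

If $r$ lies in a regular block $J$, then $k\le n-2$ and $[t_k,t_{k+2}]\subset J^*\cap[r-\theta_J,r+\theta_J]$. Taylor's formula bounds the errors for $G$ and for $Ke^x\sqrt{T-s}$ by $Ce^x\varepsilon_J\le Ce^x/n^2$. Finally, $\Phi(r)-\Ex\Phi(r)$ equals $t_{k+1}-r$ times the difference of the slopes of $\Phi$ over $[t_{k+1},t_{k+2}]$ and $[r,t_{k+1}]$. It therefore lies between $0$ and $h_k\Phi''_{x,j}([r,t_{k+2}])\le w_J(r,x)$.
\end{proof}

\noindent
$(iii)$ \emph{The bound for $U_n$.}
Fix $x_0\ge0$ and set $\|f\|:=\int_0^\infty e^{-y-|y-x_0|}|f(y)|\,dy$. The logarithm of this weight is $2$-Lipschitz, so
\begin{equation}\label{norm}
\|\Gamma_rf\|\le C\|f\|,\qquad|\Gamma_rf(x_0)|\le Ce^{x_0}r^{-1/2}\|f\|,\qquad0<r\le T,
\end{equation}
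with $C$ independent of $x_0$. By \eqref{w} we have $\int_t^T(s-t)^{-1/2}\|w(s)\|\,ds\le C/n^2$, and also $\|w(s)\|\ge n^{-2}$. Gronwall's lemma thus gives, for bounded measurable $g\ge0$ on $[t,T)$,
\begin{equation}\label{gron}
g(s)\le C\|w(s)\|+C\int_s^Tg(r)\,dr\ \text{ for all }s\quad\Longrightarrow\quad\int_t^T\frac{g(r)}{\sqrt{r-t}}\,dr\le\frac{C'}{n^2}.
\end{equation}

Since $\rho\le\tau_D$, \eqref{mart} shows that the cost of $\rho$ exceeds $V(s,x,j)$ by exactly $\E_{s,x,j}[F(\rho,Z_\rho,\beta_\rho)]$. Let $L(s,x)\le Ce^x$ be the maximum of this quantity over $j$. The strong Markov property at $\zeta$, Lemma~\ref{loss} and \eqref{jump} give
\begin{equation}\label{L}
L(s,x)\le Cw(s,x)+C\int_s^T\Gamma_{r-s}L(r,\cdot)(x)\,dr .
\end{equation}
By the first bound in \eqref{norm}, \eqref{gron} applies to $g(s)=\|L(s)\|$. Now take $(s,x)=(t,x_0)$ in \eqref{L} and use \eqref{w} and the second bound in \eqref{norm}. We obtain $L(t,x_0)\le Ce^{x_0}/n^2$, which proves Theorem~\ref{main}$(i)$.

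\medskip\noindent
$(iv)$ \emph{The bound for $W_n$.}
When $I$ is approximated from inside by intervals with rational endpoints, the exit times increase to $\eta_I$. Since $G$ is continuous and $\eta_I\ne h_k$ a.s., the infimum in \eqref{rec} can be restricted to this countable family. By induction, $W_n(t_k,\cdot,j)$ is Borel and bounded by a multiple of $e^x$, and Borel near-minimizers exist.

Regard $\Ex W_n$ as a given function. Then \eqref{rec} is the dynamic programming equation for
\begin{equation}\label{rep}
W_n(t_k,x,j)=\inf_{\tau\in\mathcal O_k}\E_{t_k,x,j}\big[G(\tau,Z_\tau,j)\one_{\{\tau<\zeta\}}+\Ex W_n(\zeta,Z_\zeta,\beta_\zeta)\one_{\{\zeta\le\tau\}}\big].
\end{equation}
Indeed, the three terms in \eqref{rec} correspond to a sale before the first switch, to reaching the next date with neither a sale nor a switch, and to a switch before the sale. Iterating \eqref{rec} gives ``$\le$'' in \eqref{rep}, and near-minimizers give ``$\ge$''.

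Replace $\Ex W_n$ by $V$ on the right of \eqref{rep}. For every $\tau$, the expectation is then at least $V(t_k,x,j)$, by $G\ge V$ and \eqref{mart}. Next, let $I_p$ be the component containing $X_{t_p}$ of the open set $(0,\infty)\setminus\{e^y:(y,j)\in S_p\}$, with $I_p=\emptyset$ if there is none. The corresponding $\tau$ equals $\rho$ on $\{\rho<\zeta\}$ and is at least $\zeta$ otherwise. By \eqref{mart}, its expectation is $V(t_k,x,j)+A(t_k,x,j)$.

Define
\[
e_k(x):=\max_j|W_n-V|(t_k,x,j),\qquad R(r,x):=\max_j|\Ex W_n-V|(r,x,j),
\]
so that $e_n=e_{n+1}=0$. The preceding comparison, Lemma~\ref{loss} and \eqref{jump} yield
\begin{equation}\label{ek}
e_k(x)\le Cw(s,x)+C\int_{t_k}^T\Gamma_{r-t_k}R(r,\cdot)(x)\,dr,\qquad s\in[t_k,t_{k+1}).
\end{equation}
By Lemma~\ref{extra},
\begin{equation}\label{R}
R(r,\cdot)\le C\big(w(r,\cdot)+e_{p+1}+e_{p+2}\big),\qquad r\in[t_p,t_{p+1}).
\end{equation}
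Let $g(s):=\|e_k\|$ on $[t_k,t_{k+1})$. Since consecutive periods have comparable lengths,
\[
\int_{t_k}^T\|R(r)\|\,dr\le\frac C{n^2}+C\int_{t_{k+1}}^Tg(r)\,dr .
\]
Taking norms in \eqref{ek}, we see that \eqref{gron} applies to $g$. The integrals of $(r-t)^{-1/2}$ over consecutive periods are also comparable, so \eqref{R} gives $\int_t^T(r-t)^{-1/2}\|R(r)\|\,dr\le C/n^2$. Taking $k=0$, $s=t$ and $x=x_0$ in \eqref{ek}, and using \eqref{w} and \eqref{norm}, we conclude that $e_0(x_0)\le Ce^{x_0}/n^2$. This proves Theorem~\ref{main}$(ii)$.\hfill$\square$

\medskip
It remains to establish the regularity used above.

\begin{proof}[Proof of Lemma~\ref{reg}]
The growth bound and the Lipschitz bound in $a=e^x$ follow directly from \eqref{defV}. To study the dependence on $z:=\sqrt{T-s}\in(0,\sqrt T]$, we rescale time to $[0,1]$.

Start $\beta$ from $j$, let $N$ be its number of jumps on $[0,1]$, and set
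\[
M_r:=\int_0^r\sigma(\beta_v)\,dB_v,\qquad M^*:=\max_{[0,1]}M,\qquad\Theta:=\int_0^1\frac{\nu}{\sigma}(\beta_v)\,dB_v,
\]
\[
\Lambda_z:=z^{2N}\exp\Big(z\Theta-\frac{z^2}2\int_0^1\frac{\nu^2}{\sigma^2}(\beta_v)\,dv+(1-z^2)\int_0^1q_{\beta_v}\,dv\Big).
\]
Under the equivalent measure $\Lambda_z\P$, the chain has generator $z^2Q$ and $B_r-z\int_0^r(\nu/\sigma)(\beta_v)\,dv$ is an independent Brownian motion. Thus $(zM_r,\beta_r)_{r\le1}$ has the law of $(\log Y_{s+z^2r},\beta_{s+z^2r})_{r\le1}$ under $\P_{s,x,j}$. Consequently $V(s,x,j)=\inf_\tau f_\tau(z)$ and $G(s,x,j)=f_0(z)$, where
\[
f_\tau(z):=\E[\phi_\tau(z)],\qquad\phi_\tau(z):=\Lambda_z\exp\big(x\vee(zM^*)-zM_\tau\big).
\]
Here $\tau$ ranges over the $[0,1]$-valued stopping times, a family that does not depend on $z$.

Except at $z=x/M^*$, the function $\phi_\tau$ and its first two derivatives are bounded by $e^x\Xi$, where
\[
\Xi:=\exp\big(C(1+N+|\Theta|+\textstyle\max_{[0,1]}|M|)\big)
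\]
has finite moments of all orders. At $z=x/M^*$, the derivative $\phi_\tau'$ jumps by at most $e^x\Xi M^*$. To control this jump, we show that for every interval $I$,
\begin{equation}\label{anti}
\E\big[\Xi\,(M^*)^2\one_{\{M^*\in I\}}\big]\le C|I| .
\end{equation}

Fix $\delta=2^{-p}$, $p\ge1$. Let $\alpha^2:=\int_0^\delta\sigma^2(\beta_v)\,dv\in[c\delta,C\delta]$ and $\xi:=M_\delta/\alpha$, and write
\[
M^{(\delta)}:=\max_{[\delta,2\delta]}M=\alpha\xi+R_\delta .
\]
Given $\beta$, the pair $(M,\Theta)$ is centered Gaussian and $\xi$ is standard normal. Subtract from $(M,\Theta)$ its conditional projection on $\xi$, whose coefficients are bounded by $C$. This gives $(M',\Theta')$ such that $\xi$ is independent of $(\beta,M',\Theta')$. The variable $R_\delta$ is a function of $M'$, because $M$ and $M'$ have the same increments after time $\delta$.

Define $\Xi'$ like $\Xi$, with $(M',\Theta')$ in place of $(M,\Theta)$. Then $e^{-C|\xi|}\le\Xi/\Xi'\le e^{C|\xi|}$, so $\E[\Xi'^2]\le C$. Integrating first over $\xi$, and then using $\E[R_\delta^4]\le C\delta^2$, we find
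\[
\E\big[\Xi\,(M^{(\delta)})^2\one_{\{M^{(\delta)}\in I\}}\big]\le C|I|\delta^{-1/2}\,\E[\Xi'(\delta+R_\delta^2)]\le C|I|\delta^{1/2}.
\]
Almost surely $M^*>0$, so $M^*$ equals one of the $M^{(\delta)}$. Summing over $p$ proves \eqref{anti}.

In particular $M^*$ has no atoms, so $f_\tau$ is differentiable and $|f_\tau'|\le Ce^x$. For $x>0$ and $z<z'$, \eqref{anti} gives
\[
\E\big[\Xi M^*\one_{\{x/z'\le M^*\le x/z\}}\big]\le\frac{z'}x\,C\Big(\frac xz-\frac x{z'}\Big)=C\,\frac{z'-z}z .
\]
For $x=0$ there is no jump. In both cases $|f_\tau'(z')-f_\tau'(z)|\le Ce^x(z'-z)/z$, uniformly in $\tau$.

The bound on $f_\tau'$, together with $f_\tau(0+)=e^x$, gives \eqref{hold}. The two bounds together show that $s\mapsto f_\tau(\sqrt{T-s})$ has a locally Lipschitz derivative on $[0,T)$, and a second derivative bounded by $Ce^x(T-s)^{-3/2}$. For $\tau=0$ this is the assertion on $G$. For large $K$, all the functions $f_\tau(\sqrt{T-s})+Ke^x\sqrt{T-s}$ are concave in $s$, and so is their infimum $-\Phi$.
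\end{proof}

\section{Proof of Theorem~\ref{thG}}\label{s4}

We return to the variable $a$, and use the following discrete Gronwall inequality. If $g_k\ge0$, $g_n=g_{n+1}=0$ and
\begin{equation}\label{dg}
g_k\le\frac C{n^2}+C\sum_{p=k}^{n-1}h_p(g_{p+1}+g_{p+2}),\qquad k<n,
\end{equation}
then $\max_kg_k\le Cn^{-2}\prod_p(1+2Ch_p)\le Ce^{2CT}n^{-2}$.

The process $Y_rG(r,X_r,\beta_r)$ is a martingale, being the conditional expectation of $a\vee\hat Y_{t_k,T}$ under $\P_{t_k,a,j}$. Stopping it at $\zeta\wedge T$ gives
\[
G(t_k,a,j)=\E_{t_k,a,j}\big[Y_TX_T\one_{\{\zeta>T\}}+Y_\zeta G(\zeta,X_\zeta,\beta_\zeta)\one_{\{\zeta\le T\}}\big].
\]
Iterating \eqref{recG} gives the same formula for $G_n(t_k,a,j)$, with $\Ex G_n$ in place of $G$ on the right. Now write $\Ex G_n-G=\Ex(G_n-G)+(\Ex G-G)$. The time $\zeta$ is independent of $B$ and is exponential with rate $q_j$, and $\E^j_a[Y_rX_r]\le Ca$. By Lemma~\ref{extra}, the numbers $g_k:=\sup_{a,j}|G_n-G|(t_k,a,j)/a$ therefore satisfy \eqref{dg}. With the interpolation bound of the same lemma, we obtain
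\[
|G_n(s,a,j)-G(s,a,j)|\le Ca/n^2,\qquad s\in[t,T].
\]

By induction and dominated convergence, $G_n$ is continuous. Hence \eqref{rep} holds with $(\widetilde W_n,G_n)$ in place of $(W_n,G)$. Subtracting the two representations shows that $\sup_{a,j}|\widetilde W_n-W_n|(t_k,a,j)/a$ also satisfies \eqref{dg}. Theorem~\ref{main}$(ii)$ completes the proof.\hfill$\square$

\section{Proof of Theorem~\ref{lower}}\label{s5}

We use the variable $x=\log a$ again, and constants may now depend on the starting point $(t,x)$. Let $P(s,y)$ be the probability that $\max_{r\in[s,T]}\log(Y_r/Y_s)\le y$. Then $G=e^y+\int_y^\infty e^v(1-P(s,v))\,dv$, and the generator of $(s,Z_s)$ applied to $G$ is
\[
H:=\sigma^2e^yP-\mu G,
\]
see \cite[Lemma~4.3]{LP1}. The function $H$ is smooth for $s<T$. Since $0<\mu<\sigma^2$, differentiation shows that $\partial_sH>0$ for $y\ge0$ and $\partial_yH>0$ for $y>0$.

We need the following facts from \cite[Theorem~1 and its proof]{DP}.
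\begin{itemize}
\item $D=\{y\ge b(s)\}$, where $b$ is finite, continuous and nonincreasing, and $b>0$ on $[0,T)$.
\item $F$ is nonincreasing in $s$. Below $b$ it is $C^{1,2}$ and solves $\partial_sF+\frac{\sigma^2}2\partial_y^2F-\nu\partial_yF=H$. Moreover $\partial_yF(s,b(s)-)=0$.
\item $G(s,Z_s)-\int_t^sH(r,Z_r)\,dr$ and $V(s,Z_s)-\int_t^sH(r,Z_r)\one_{\{Z_r>b(r)\}}\,dr$ are martingales.
\end{itemize}
The second martingale comes from formula (3.7) of \cite{DP} and the Markov property. It shows that the cost of any $\tau$ is $V(t,x)+\E[\Pi]$, where
\begin{equation}\label{Pi}
\Pi:=F(\tau,Z_\tau)+\int_t^\tau H(r,Z_r)\one_{\{Z_r>b(r)\}}\,dr .
\end{equation}
By \eqref{mart}, $F(s,Z_s)-\int_t^sH(r,Z_r)\,dr$ is a supermartingale, and a martingale up to $\tau_D$.

Fix $t<T_0<T_1<T_2<T$.

\begin{lemma}\label{nondeg}
We have $H>0$ on $D\cap\{s<T\}$. There is $c_1>0$ such that, for $t\le s\le s'\le T_2$:
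\begin{itemize}
\item[(a)] $H(s,y)\ge c_1$ for $y\ge b(s)-c_1$;
\item[(b)] $F(s,y)\ge c_1(b(s)-y)^2$ for $0\le y\le b(s)$;
\item[(c)] $b(s)-b(s')\ge c_1(s'-s)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $s<T$. For $(r,y)$ near $(s,b(s))$ and small $\epsilon$, the supermartingale property and the smoothness of $H$ give
\[
F(r,y)\ge-\epsilon H(r,y)-C\epsilon^2+\E_{r,y}[F(r+\epsilon,Z_{r+\epsilon})].
\]
Suppose that $H(s,b(s))\le0$. Since $\partial_yH>0$, this inequality gives $F(s+\epsilon,y)\ge c\epsilon^{3/2}$ when $b(s)-y\in[\sqrt\epsilon,2\sqrt\epsilon]$. A second application gives $F(s,b(s))\ge c\epsilon^{3/2}-C\epsilon^2>0$, a contradiction. So $H(s,b(s))>0$. The first assertion and (a) follow by monotonicity in $y$ and compactness.

Just below $b$ we have $\frac{\sigma^2}2\partial_y^2F-\nu\partial_yF=H-\partial_sF\ge c$. Integrating twice from $b(s)$ gives (b) there, and compactness gives it elsewhere.

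For (c), let $\epsilon:=s'-s$, $\delta:=(T-T_2)/2$, $0\le y<b(s')$ and $\kappa\in(0,1]$. Let $Z$ and $Z'$ start from $y$ and $y+\kappa\epsilon$ with the same driving noise, so that $0\le Z'-Z\le\kappa\epsilon$. Let $\tau$ be the optimal waiting time from $(s',y)$. Before $\tau$ we have $Z\le b(t)$, so all the points below stay in a fixed compact subset of $\{s<T\}$. Apply the supermartingale property from $(s,y+\kappa\epsilon)$ and the martingale property from $(s',y)$, both at elapsed time $\tau\wedge\delta$:
\begin{align*}
F(s,y+\kappa\epsilon)-F(s',y)&\ge\E\int_0^{\tau\wedge\delta}\big(H(s'+r,Z_r)-H(s+r,Z'_r)\big)\,dr\\
&\quad+\E\big[\big(F(s+\delta,Z'_\delta)-F(s'+\delta,Z_\delta)\big)\one_{\{\tau>\delta\}}\big]\\
&\ge(c-C\kappa)\,\epsilon\,\E[\tau\wedge\delta]-C\kappa\epsilon\,\P(\tau>\delta).
\end{align*}
The last line uses $\partial_sH\ge c$, the monotonicity of $F$ in time, and the local Lipschitz continuity of $H$ and $F$ in space. Since $\delta\,\P(\tau>\delta)\le\E[\tau\wedge\delta]$, it is nonnegative for a small fixed $\kappa$. Thus $y+\kappa\epsilon<b(s)$, and we let $y\uparrow b(s')$.
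\end{proof}

We now prove the theorem. Lemma~\ref{nondeg} shows that $\Pi\ge0$. The argument uses only that there are at most $n$ grid dates in $(t,T)$, so we may assume that $n$ is large.

Divide $[T_1,T_2]$ into $3n$ cells $[s,s+h]$ of equal length $h$. Call a cell good if its interior contains no grid date and $b(s)-b(s+h)\le b(t)/n$. Each condition excludes at most $n$ cells, so at least $n$ cells are good. For a good cell, let
\[
\Omega_s:=\big\{Z_r\le b(r)-\sqrt h\text{ for all }r\in[t,s],\ \ b(s)-Z_s\in[2\sqrt h,3\sqrt h]\big\}.
\]
We claim that $\P(\Omega_s)\ge ch$. Since $x<b(t)$, with fixed positive probability $Z$ stays a fixed distance below $b$ until $T_0$ and $Z_{T_0}\in[b(T_2)/3,b(T_2)/2]$. From there, it suffices that $Z$ remain in $(0,b(s)-\sqrt h)$ until time $s$ and end in the prescribed window. On that window, which has length $\sqrt h$, the Dirichlet heat kernel of the interval is at least $c\sqrt h$. This proves the claim.

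The events $\{s<\tau_D\le s+h\}$ are disjoint for distinct cells. It is therefore enough to prove that
\begin{equation}\label{cell}
\E\big[\Pi\,\one_{\{s<\tau_D\le s+h\}}\,\big|\,\mathcal F_s\big]\ge ch^\gamma\qquad\text{on }\Omega_s,
\end{equation}
with $\gamma=1$ in case $(i)$ and $\gamma=2$ in case $(ii)$. Summing over the good cells then gives $\E[\Pi]\ge cnh^{1+\gamma}\ge cn^{-\gamma}$.

Work on $\Omega_s$, and let $E_1$ be the event that $Z>b(s)$ throughout $[s+h/8,s+h/4]$. By Brownian scaling, it has conditional probability at least $c$, and it implies $s<\tau_D\le s+h$. If $\tau\le s$, then $\Pi\ge c_1h$ by (b), and \eqref{cell} holds. So assume that $\tau>s$.

In case $(i)$ we have $\tau\ge s+h$. By (a), $\Pi\ge c_1h/8$ on $E_1$, which proves \eqref{cell}.

In case $(ii)$, a single $\mathcal F_s$-measurable interval containing $X_s$ is in force on $[s,s+h)$. Let $\bar y$ be the logarithm of its upper end. If $\bar y\le b(s+h/2)$, then on $E_1$ we have $\tau\le s+h/4$ and $Z_\tau\le\bar y$. By (c), $b(\tau)-Z_\tau\ge c_1h/4$, so $\Pi\ge ch^2$ by (b).

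If $\bar y>b(s+h/2)$, put $y_1:=b(s+3h/4)$ and $\epsilon:=c_1h/12$. By (c), $\bar y>y_1+3\epsilon$. Let $\eta$ be the first time after $s$ at which $Z=y_1+\epsilon$, and set
\[
E_2:=\big\{s+3h/4\le\eta\le s+7h/8,\ \ y_1<Z_r<y_1+2\epsilon\text{ for all }r\in[\eta,\eta+\epsilon^2]\big\}.
\]
Because the cell is good and $n$ is large, $y_1+\epsilon-Z_s\in[\sqrt h,4\sqrt h]$ and $\epsilon^2<h/8$. Brownian scaling and the strong Markov property show that $E_2$ has conditional probability at least $c$. It also implies $s<\tau_D\le s+h$.

On $E_2$, the level $\bar y$ is not reached during $[s,\eta+\epsilon^2]$. If $\tau\le\eta+\epsilon^2$, the sale occurs at the lower end of the interval. Then $Z_\tau<Z_s\le b(\tau)-\sqrt h$, and $\Pi\ge c_1h$ by (b). Otherwise $Z>y_1\ge b$ on $[\eta,\eta+\epsilon^2]\subset[t,\tau]$, and $\Pi\ge c_1\epsilon^2$ by (a). This proves \eqref{cell}.

Finally, when $m=1$, \eqref{rep} identifies $W_n(t,a)$ with the infimum of the costs over $\mathcal O_0$. This class contains all the times \eqref{rho}, so $U_n(t,a)\ge W_n(t,a)\ge V(t,a)+c/n^2$.\hfill$\square$

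\end{document}
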